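\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\OS}{\textsc{OnlineSearch}\xspace}
\newcommand{\ltos}{\textsc{LearnToSearch}\xspace}
\newcommand{\dbl}{\textsc{Double}\xspace}
\newcommand{\pdbl}{\textsc{Predict-and-Double}\xspace}
\newcommand{\guard}{\textsc{Guard}}
\newcommand{\opt}{\textsc{opt}}
\newcommand{\comp}{\textsc{cr}}
\newcommand{\err}{\textsc{er}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathbb X}
\newcommand{\dist}{\mathbb D}
\newcommand{\ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}

\title{The Optimal Sample Complexity of Regression for\\ Learning-Augmented Online Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
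\maketitle

\begin{abstract}
Predictions for online algorithms can be learned by regression. For online search, Anand, Ge, Kumar and Panigrahi stated that $\tilde O(Hd/\eps)$ samples give a competitive ratio of $1+O(\eps)$, where $d$ is the pseudo-dimension of the hypothesis class and $H$ is the log-range of the optimal cost. We show that no algorithm meets this bound, and that the true sample complexity at confidence $1-\delta$ is $\Theta\big(\min\{e^H,1/\eps\}\cdot(d+\log(1/\delta))/\eps\big)$. We find its leading constant for large $d$ and small $\eps$. We also find its tight dependence on a one-sided star number, which gives an optimal $1/\eps$ rate, free of $H$, for classes such as linear models. In the agnostic setting, the same worst-case number of samples matches their benchmark up to a constant factor in the excess ratio. Moreover, $\tilde\Theta((d+H)/\eps^2)$ samples are necessary and sufficient to come within an additive $\eps$ of the best predictor combined with the best scale-invariant way of using it.
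\end{abstract}

\section{Introduction}

Online algorithms can beat their worst-case guarantees when they receive good predictions, and these predictions have to be learned from past instances. This leads to a basic question: {\em how many past instances must an online algorithm see before it performs almost as well as the offline optimum?}

Anand, Ge, Kumar and Panigrahi~\cite{AGKP} studied this question in the {\em online search} (\OS) framework. A sequence is known in advance, and the input is a prefix of it whose length $T$ is discovered only when the input stops. The algorithm stays feasible by buying optimal solutions for longer and longer prefixes, and it pays for all of them. The optimal cost $\opt(t)$ is monotone in $t$ and lies in $[1,M]$. We write $H=\ln M$. Their applications include ski rental with multiple options, scheduling and bin packing.

In the learning problem, called \ltos, each instance comes with a feature $x$. The learner has a class $\cF$ of pseudo-dimension $d$ with which to predict the log-cost $y=\ln\opt(T)$. In the {\em standard} model some member of $\cF$ predicts $y$ exactly. In the {\em agnostic} model nothing is assumed. The main theorem of~\cite[Theorem~6]{AGKP} states that, in the standard model,
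\begin{equation}\label{eq:old}
O\left(\frac{H\, d\,\log(1/\eps)\log(1/\delta)}{\eps}\right)
\end{equation}
samples give an expected competitive ratio of $1+O(\eps)$ with probability $1-\delta$. The accompanying lower bound is smaller by a factor of $H\log(1/\eps)$. We know of no later work that closes this gap.

\subsection{Our Contributions}

We determine the sample complexity, and it does not always lie inside the gap. The bound~\eqref{eq:old} cannot be lowered in all regimes, because it is false in some. We replace it by the optimal bound, which is smaller than~\eqref{eq:old} for some parameters and necessarily larger for others.

Our main result (Theorem~\ref{thm:main}) is that the number of samples needed for ratio $1+\eps$ in the standard model is
\begin{equation}\label{eq:new}
\Theta\left(\frac{d+\ln(1/\delta)}{\eps}\cdot
\min\left\{e^H,\ \frac1\eps,\ \sqrt{\frac{s+\ln(1/\delta)}{d+\ln(1/\delta)}}\right\}\right).
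\end{equation}
Here $s\ge d$ bounds the {\em lower star number} of $\cF$, which counts the features at which a hypothesis can be lowered one at a time. The setting of~\cite{AGKP} is $s=\infty$. For that setting we also find the leading constant (Theorem~\ref{thm:sharp}). As $\eps\to0$ and $d/\ln(1/\delta)\to\infty$, the sample complexity is
\[
(1+o(1))\,\frac{(e^H-1)\,d}{\eps}\quad\text{if } H\le\ln\frac1\eps,
\qquad\qquad
(1+o(1))\,\frac{2d}{\eps^2+e^{-2H}}\quad\text{otherwise.}
\]

In the agnostic model, \cite{AGKP} aims at a ratio of $1+O(\Delta_\cF)$, where $\Delta_\cF$ measures how well $\cF$ fits the data. We obtain $1+O(\Delta_\cF+\eps)$ with the optimal number of samples, namely~\eqref{eq:new} with $s=\infty$ (Theorem~\ref{thm:median}). This algorithm uses only their error minimization routine, and it does not need to know $\Delta_\cF$.

Finally, we remove the constant factor from the agnostic guarantee. Let $\rho_\cF\le1+4\Delta_\cF$ be the ratio of the best $f\in\cF$ combined with the best strategy scaled by the prediction. We obtain ratio $\rho_\cF+\eps$ with $\tilde O((d+H)/\eps^2)$ samples, which is optimal up to logarithmic factors (Theorem~\ref{thm:oracle}). All our algorithms are $O(1/\eps)$-competitive on arbitrary inputs.

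\subsection{Applicability of the bounds}

\textbf{Bounded range.} If $H=O(1)$, then~\eqref{eq:new} is $\Theta((d+\ln(1/\delta))/\eps)$. This removes the factor $\log(1/\eps)$ from~\eqref{eq:old} and turns the product $d\log(1/\delta)$ into a sum. In particular, the product in the lower bound of~\cite[Theorem~8]{AGKP} should also be a sum.

\textbf{Linear models.} If $\cF$ lies in a $d$-dimensional vector space, we may take $s=d$. The same bound then holds for every $H$.

\textbf{Noisy models.} Suppose that $y-f^*(x)$ is independent of $x$ for some $f^*\in\cF$, with an unknown distribution. Then no algorithm beats $\rho_\cF$, even with full knowledge of the data distribution. So our last algorithm is {\em $\eps$-efficient} in the sense of~\cite{AGKP}. A guarantee of $1+O(\Delta_\cF)$ says little here once the noise has constant size.

\subsection{Why overestimates govern the sample complexity}

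The following example gives the idea of our lower bounds. There are two prefixes, of costs $1$ and $K$, and $K^2$ equally likely features. At most one feature leads to the short input, so $d=1$. Buying the cheap solution first adds $1/K$ to the ratio on every long input. Skipping it adds $K-1$ on the short input, which has probability $K^{-2}$. Either choice loses about $1/K$ until a constant fraction of the features has been seen. With $K\approx1/\eps$ this takes $\Omega(1/\eps^2)$ samples, whereas~\eqref{eq:old} is $O(\log^2(1/\eps)/\eps)$ for constant $\delta$.

The proof of~\eqref{eq:old} assumes that the loss lies in $[0,H]$ \cite[proof of Lemma~12]{AGKP}. In fact an overestimate can have loss $\min\{e^H,5/\eps\}-1$. The agnostic bound of~\cite{AGKP} rests on the same step.

\subsection{Related Work}

The learnability of predictions for online algorithms is also studied in~\cite{AGP,LMRX,KBTV}. The decision problem behind \OS is online bidding~\cite{CKNY}. Its tradeoff between consistency and robustness is known for deterministic algorithms~\cite{ADJKR}, and was recently determined for randomized ones~\cite{DSDA,LLLSY}. Section~\ref{sec:pred} gives an elementary version of the randomized tradeoff for large robustness, with explicit dependence on $M$. Angelopoulos and Simon~\cite{AS} study bidding with a distributional prediction.

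In the standard model we use the one-inclusion predictor~\cite{HLW,RBR} and the suffix averaging of Aden-Ali {\em et al.}~\cite{ACSZ}. We bound the one-inclusion density by the dimension count of Pabbaraju~\cite{Pab}, applied to a spanning argument of Smolensky~\cite{Smo}. For $s=\infty$, and up to constants, the upper bound in~\eqref{eq:new} follows readily from these tools. The new parts are the lower bounds, the dependence on $s$, and the leading constant. For binary prediction in expectation, the leading constant is due to Li, Long and Srinivasan~\cite{LLS}. Our construction instead uses Shamir's secret sharing~\cite{Sha}.

The star number is due to Hanneke and Yang~\cite{HY}, and centered versions appear in~\cite{Han}. Closest to our use of it is Jiang's work~\cite{Jia} on binary classification with abstention, where the minimax risk moves between the VC dimension and the star number as errors become more expensive.

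Our first agnostic algorithm takes a median of three hypotheses. Aggregation of this kind was studied for realizable problems in~\cite{AHLZ,HLZ,RZ}. We adapt the moment argument of Rawal and Zhivotovskiy~\cite{RZ} to a real-valued loss and nonzero training error. Our second agnostic algorithm uses the empirical Bernstein bound of Maurer and Pontil~\cite{MP}.

\section{{\sc OnlineSearch} without Predictions}\label{sec:nopred}

We describe an online algorithm by the amounts that it is prepared to spend.

\begin{definition}
A {\em strategy} is a set $B\subset(0,\infty)$ of {\em bids} with no positive accumulation point. For $z>0$, let $B(z)$ be the least bid that is at least $z$, and let
\[
c(B,z)=\frac1z\sum_{b\in B,\ b\le B(z)}b .
\]
If there is no such bid, then $c(B,z)=\infty$.
\end{definition}

The bids are placed in increasing order until the solution is feasible. A bid $b$ buys the optimal solution for the longest prefix of cost at most $b$, if there is one. So the competitive ratio on an input of optimal cost $z$ is at most $c(B,z)$, and our upper bounds are bounds on $c$. In our lower bounds there are finitely many prefixes, with distinct costs. An algorithm of~\cite{AGKP} is then a strategy whose bids are among these costs, and its ratio is exactly $c$.

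Strategies may be randomized, in which case ratios are expectations. The {\em excess} is the ratio minus $1$. We will use the following observation repeatedly:
\begin{equation}\label{eq:double}
c(B,z)\le4\quad\text{if $B(z)\le 2z$ and the bids below $B(z)$ sum to at most $B(z)$.}
\end{equation}
In particular, the strategy \dbl, which bids the powers of two, is $4$-competitive.

Throughout, $M\ge4$, $0<\delta\le1/100$, and $\eps>0$ is smaller than a suitable absolute constant. All implied constants are absolute.

\section{{\sc OnlineSearch} with Predictions}\label{sec:pred}

Let $\hat z=e^{\hat y}\in[1,M]$ be a prediction of $z=e^y\in[1,M]$. We first recall the loss function and the algorithm of~\cite{AGKP}. For $0<\eta\le2$, the {\em competitive error} is
\[
\ell_\eta(y,\hat y)=
\begin{cases}
\min\{e^{\hat y-y},5/\eta\}-1&\text{if } y\le\hat y,\\
(y-\hat y)/\eta&\text{if } \hat y<y\le\hat y+\ln(1+\eta/5),\\
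1&\text{otherwise.}
\end{cases}
\]
We use the form of \pdbl that bids $2^{-i}(\eta/5)\hat z$ and $2^i(1+\eta/5)\hat z$ for all $i\ge0$.

\begin{lemma}[\cite{AGKP}]\label{lem:pd}
For $\eta\le1$, the ratio of \pdbl is at most $\min\{1+\eta+3\ell_\eta(y,\hat y),\,8/\eta\}$.
\end{lemma}
\begin{proof}
If $\eta\hat z/5<z\le(1+\eta/5)\hat z$, the ratio is $(1+3\eta/5)\hat z/z$. This is at most $8/\eta$ and at most $(1+\eta)(1+\ell_\eta)$. Otherwise the ratio is at most $4$ by~\eqref{eq:double}, and $\ell_\eta\ge1$.
\end{proof}

For the leading constant we need a randomized strategy. Given $R\ge4$, the strategy $\guard(\hat z,R)$ draws $b$ uniformly from $(0,\hat z/R)$. Its {\em early} bids are those of $b,\,bR^{-1/2},\,bR^{-1},\dots$ that are at least $1$. Its other bids are $\hat z,2\hat z,4\hat z,\dots$.

\begin{lemma}\label{lem:guard}
The ratio of $\guard(\hat z,R)$ is at most
\[
\begin{cases}
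1+\dfrac{(1-R^2/M^2)_+}{2(R-\sqrt R)}\le1+\dfrac1R&\text{if } z=\hat z,\\[2mm]
4&\text{if } z>\hat z,\\
R+\sqrt R+2\le2R&\text{if } z<\hat z.
\end{cases}
\]
If $R=M$, the ratio is at most $M$ for every $z$.
\end{lemma}
\begin{proof}
The early bids sum to at most $\one[b\ge1]\,b\sqrt R/(\sqrt R-1)$, and
$\ex[b\one[b\ge1]]=\frac{\hat z}{2R}(1-R^2/\hat z^2)_+$. This gives the first case. The early bids always sum to less than $\hat z$, so~\eqref{eq:double} gives the second.

Let $z<\hat z$. The bids below $z$ sum to at most $2z$. If $b\ge z$, the last bid placed is at most $\sqrt R\,z$. Otherwise it is $\hat z$, and this happens with probability at most $Rz/\hat z$. This gives the third case. If $R=M$, there are no early bids, so the ratio for $z<\hat z$ is $\hat z/z\le M$.
\end{proof}

To first order, the largest probability of a wrong prediction that allows excess $\eps$ turns out to be
\[
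p_M(\eps)=
\begin{cases}
\eps/(M-1)&\text{if } \eps\le1/M,\\
(\eps^2+M^{-2})/2&\text{if } \eps>1/M.
\end{cases}
\]

\begin{lemma}\label{lem:prior}
There are $\gamma>\eps$, $0<p\le(1+O(\eps))\,p_M(\eps)$, and a distribution $\nu$ on a finite set $Z\subset[1,M)$ with the following property. If $z$ is drawn from $\nu$ with probability $p$ and equals $M$ otherwise, then every strategy with bids in $Z\cup\{M\}$ has expected excess at least $\gamma$.
\end{lemma}
\begin{proof}
Let $\beta=\eps(1+2\eps)$ and $\gamma=\beta(1-\beta)>\eps$. If $\beta\le1/M$, take $Z=\{1\}$ and $p=\beta/(M-1)$. Bidding $1$ gives excess $(1-p)/M\ge\gamma$. Not bidding it gives excess $p(M-1)=\beta$.

If $\beta>1/M$, choose $0=w_0<w_1<\dots<w_k$ with $w_1=1/M$ and $w_k=\beta$. Give the cost $Mw_j$ probability $w_j(w_j-w_{j-1})$, and let $p\le\beta$ be the sum of these probabilities. Suppose the largest bid below $M$ is $Mw_i$, with $i=0$ if there is none. The excess is at least
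\[
(1-p)w_i+\sum_{j>i}(w_j-w_{j-1})(1-w_j)\ \ge\ (1-\beta)w_i+(1-\beta)(\beta-w_i)=\gamma .
\]
As the partition of $[1/M,\beta]$ becomes finer, $p$ tends to $(\beta^2+M^{-2})/2$. This limit is at most $(1+2\eps)^2p_M(\eps)$. For $\eps>1/M$ this is immediate. For $\eps\le1/M$ the limit is at most $\beta^2\le(1+2\eps)^2\eps/M$.
\end{proof}

\section{{\sc Learn to Search}: Optimal Bounds}

\subsection{Preliminaries}

Let $\cF\subseteq[0,H]^\cX$, and let $\dist$ be the distribution of examples $(x,y)$. A \ltos algorithm sees $m$ independent examples and assigns a possibly randomized strategy to every feature. Its {\em competitive ratio} $\comp$ is its expected ratio on a fresh example, given the training sample. We make the usual measurability assumptions, which are automatic for countable $\cX$.

\begin{definition}
The {\em pseudo-dimension} of $\cF$ is the largest $d$ for which there are $x_1,\dots,x_d$ and $r_1,\dots,r_d$ such that $(\one[f(x_i)>r_i])_{i\le d}$ takes all $2^d$ values as $f$ ranges over $\cF$.
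\end{definition}

Making some of these comparisons non-strict does not change the dimension. So, by Sauer's lemma, any $N\ge d$ comparisons of values of $f$ with fixed numbers have at most $(eN/d)^d$ joint outcomes.

\begin{definition}
The {\em lower star number} of $\cF$ is the supremum of all $s$ for which there are $x_1,\dots,x_s$ and $f_0,f_1,\dots,f_s\in\cF$ such that, for $1\le i\le s$, we have $f_i(x_i)<f_0(x_i)$ and $f_i(x_j)=f_0(x_j)$ for all $j\ne i$.
\end{definition}

The functions $f_i-f_0$ are linearly independent. So in a $d$-dimensional vector space the lower star number, like the pseudo-dimension, is at most $d$.

\subsection{The Sample Complexity of {\sc LearnToSearch}}

For $1\le d\le s\le\infty$, with $d$ finite, let $m^*(d,s)$ be the least $m$ with the following property. For every input sequence with costs in $[1,M]$, and every class of pseudo-dimension at most $d$ and lower star number at most $s$, some algorithm with $m$ samples has $\Pr[\comp\le1+\eps]\ge1-\delta$ for every distribution in the standard model.

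\begin{theorem}\label{thm:main}
Let $D=d+\ln(1/\delta)$, $D_s=s+\ln(1/\delta)$ and $\kappa=\min\{M,\,1/\eps,\,\sqrt{D_s/D}\}$. Then
\[
m^*(d,s)=\Theta(\kappa D/\eps).
\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
If $\ln(2/\delta)\le d$, then
\[
1-O\big(\eps+d^{-1/2}\big)\ \le\ \frac{m^*(d,\infty)}{d/p_M(\eps)}\ \le\ 1+O\left(\sqrt\eps+\Big(\frac{\ln(2/\delta)}{d}\Big)^{1/3}\right).
\]
\end{theorem}

Both upper bounds use Algorithm~\ref{alg:std}, which combines two predictors. The first, $g_S$, is rarely wrong and is constructed in Lemma~\ref{lem:loo}. The second is the lower envelope
\[
\underline f_S(x)=\inf\{f(x): f\in\cF\text{ agrees with the sample } S\},
\]
which never overestimates in the standard model. When the envelope shows that the prediction is not too large, the algorithm can spend less on early bids.

\begin{algorithm}[ht]
\caption{A \ltos algorithm with parameters $0<\theta\le1/2$ and $4\le R\le R'$}\label{alg:std}
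\textbf{Training:} Let $S_t$ be the first $t$ examples. Let $I$ be the last $\lceil\theta m\rceil$ elements of $\{1,\dots,m\}$.\\
\textbf{Testing:} Given $x$, draw $t$ uniformly from $I$ and set $\hat y=g_{S_{t-1}}(x)$.\\
\hspace*{10pt}\textbf{if} $\hat y\le\underline f_{S_{t-1}}(x)$, run $\guard(e^{\hat y},R')$; \textbf{else} run $\guard(e^{\hat y},R)$.
\end{algorithm}

\subsection{Analysis in the Standard Model}

We first count leave-one-out mistakes. Write $S^{-i}$ for the sample $S$ without its $i$th example.

\begin{lemma}\label{lem:loo}
There is a predictor $g_S:\cX\to[0,H]$, independent of the order of $S$, such that every sample $S=((x_i,y_i))_i$ labeled by a member of $\cF$ satisfies
\[
|\{i: g_{S^{-i}}(x_i)\ne y_i\}|\le d
\qquad\text{and}\qquad
|\{i:\underline f_{S^{-i}}(x_i)<y_i\}|\le s .
\]
\end{lemma}
\begin{proof}
Each index $i$ in the second set gives a function that is lower than the target at $x_i$ and agrees with it on the rest of $S$. So that set has size at most $s$.

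For the first bound, fix $n$ distinct features, and let $V$ be a finite set of restrictions of members of $\cF$ to them. An {\em $i$-line} is a maximal subset of $V$ whose members agree outside coordinate $i$. We claim that, summing over all $i$ and all $i$-lines $\lambda$,
\begin{equation}\label{eq:density}
\sum_\lambda(|\lambda|-1)\le d|V| .
\end{equation}
The functions $\phi_{i,r}(v)=\one[v_i>r]$ separate the points of $V$, so their products span $\mathbb R^V$. Any $d+1$ of them miss some $0/1$ pattern on $V$. Hence a product of $d+1$ factors, each of the form $\phi$ or $1-\phi$, vanishes. Expanding it expresses the product of the $d+1$ functions through shorter products. So $\mathbb R^V$ has a basis of products of at most $d$ functions $\phi_{i,r}$.

Let $N_i$ be the number of $i$-lines. Basis elements with no factor of index $i$ are constant on $i$-lines, so there are at most $N_i$ of them. Thus at least $|V|-N_i$ basis elements have such a factor. Summing over $i$ gives~\eqref{eq:density}.

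Now form a network. It has an arc of capacity $|\lambda|-1$ from the source to each line $\lambda$, a unit arc from each line to each of its members, and an arc of capacity $d$ from each $v\in V$ to the sink. A cut whose source side meets $V$ in $U$ has capacity at least
\[
d|U|+\sum_\lambda\min\{|\lambda|-1,|\lambda\setminus U|\}
=\sum_\lambda(|\lambda|-1)+d|U|-\sum_\lambda(|\lambda\cap U|-1)_+
\ge\sum_\lambda(|\lambda|-1),
\]
by~\eqref{eq:density} applied to $U$. So an integral flow saturates the source. Assign to each $i$-line the $i$th coordinate of its one member that receives no flow from it. Every $v$ then disagrees with the values assigned to at most $d$ of its lines.

For each $v$, this is a closed condition on the assignment. By Tychonoff's theorem, an assignment with values in $[0,H]$ therefore exists for the set of all restrictions, even if that set is infinite. Fix one for each finite set of features. If $x$ occurs in $S$, let $g_S(x)$ be its label. Otherwise use the assignment for $x$ together with the features of $S$, and return the value of the line determined by the labels of $S$ (or $0$ if there is no such line).
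\end{proof}

Next we pass to a bound that holds with high probability. This is the argument of~\cite{ACSZ}, run on a short suffix to preserve the leading constant.

\begin{lemma}\label{lem:suffix}
Let $h(S,\xi)\in\{0,1\}$ be symmetric in $S$. Suppose that samples $S=(\xi_i)_i$ of every size almost surely satisfy $\sum_ih(S^{-i},\xi_i)\le k$. Let $r_t=\ex_{\xi\sim\dist}\,h(S_{t-1},\xi)$. With probability at least $1-\delta$,
\[
\frac1{|I|}\sum_{t\in I}r_t\le\frac{(1+5\theta)k+3\theta^{-2}\ln(2/\delta)}{m}.
\]
\end{lemma}
\begin{proof}
Let $h_t=h(S_{t-1},\xi_t)$. All sums are over $I$. We have $\ex[e^{-\theta h_t}\mid S_{t-1}]\le\exp(-(1-e^{-\theta})r_t)$. So, by Markov's inequality, with probability at least $1-\delta/2$,
\[
(1-e^{-\theta})\sum r_t\le\theta\sum h_t+\ln(2/\delta).
\]
Next condition on the multiset $\{\xi_1,\dots,\xi_t\}$ and on $\xi_{t+1},\dots,\xi_m$. This determines $h_{t+1},\dots,h_m$. By symmetry, $h_t=1$ has conditional probability at most $k/t\le k/((1-\theta)m)$. We remove the factors of $\ex\exp(\theta\sum h_t)$ in increasing order of $t$ and apply Markov's inequality again. With probability at least $1-\delta/2$,
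\[
\theta\sum h_t\le\frac{(e^\theta-1)k|I|}{(1-\theta)m}+\ln(2/\delta).
\]
Combine the two bounds, using $e^\theta/(1-\theta)\le1+5\theta$, $1-e^{-\theta}\ge2\theta/3$ and $|I|\ge\theta m$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take $\theta=1/2$, $R'=\min\{M,2/\eps\}$ and $R=\min\{R',4\sqrt{D_s/D}\}\le4\kappa$. By Lemmas~\ref{lem:loo} and~\ref{lem:suffix}, with probability at least $1-\delta$ over the training sample,
\[
\Pr[\hat y\ne y]=O(D/m)\qquad\text{and}\qquad\Pr[\underline f_{S_{t-1}}(x)<y]=O(D_s/m).
\]
We apply Lemma~\ref{lem:guard}. If $\hat y\ne y$, the ratio is at most $2R$, because the first branch of the algorithm is taken only when $\hat y\le y$. If $\hat y=y$ and the parameter is $R'$, the excess is at most $\eps/2$. In the remaining case, $\hat y=y>\underline f_{S_{t-1}}(x)$ and $R=4\sqrt{D_s/D}<R'$. The excess is then at most $1/R$, so this case contributes $O(D_s/(Rm))=O(RD/m)$. Altogether $\comp\le1+\eps/2+O(\kappa D/m)$.
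\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sharp}]
Take $R=R'=\min\{M,1/\eps\}$ and $\theta=\frac12(\ln(2/\delta)/d)^{1/3}$. With probability at least $1-\delta$, we have $\Pr[\hat y\ne y]\le p:=(1+29\theta)d/m$. If $\eps\le1/M$, the excess is at most $p(M-1)$ by Lemma~\ref{lem:guard}, so $p\le p_M(\eps)$ suffices. Otherwise the excess is at most
\[
(1+O(\sqrt\eps))\left(\frac\eps2\Big(1-\frac1{\eps^2M^2}\Big)+\frac p\eps\right)
=(1+O(\sqrt\eps))\left(\eps-\frac{p_M(\eps)-p}{\eps}\right).
\]
Since $p_M(\eps)\ge\eps^2/2$, this is at most $\eps$ once $p\le(1-C\sqrt\eps)\,p_M(\eps)$ for a large constant $C$.
\end{proof}

We turn to the lower bounds. Any random bits used in training are regarded as part of the sample.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take two prefixes, of costs $1$ and $K\in[2,M]$, and features $0,1,\dots,N$ with $d\le N\le s$. For each $W\subseteq[N]=\{1,\dots,N\}$ of size at most $d$, the class contains the function that is $0$ on $W$ and $\ln K$ elsewhere. Its pseudo-dimension is $d$, and its lower star number is at most $N$.

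Let $A$ be the set of features at which the trained algorithm bids $1$ with probability at least $1/2$. The excess is at least $1/(2K)$ on $A\setminus W$. It is at least $(K-1)/2\ge K/4$ on $W\setminus A$.

If $\kappa<512$, take $K=2$ and $N=d$. Excess at most $\eps$ implies that $A$ and $W$ differ on mass at most $4\eps$. Learning to this accuracy needs $\Omega(D/\eps)$ samples for every class of VC dimension $d$ that has two distinct concepts agreeing somewhere~\cite{BEHW,EHKV}. This proves the bound.

Now let $\kappa\ge512$, and set
\[
K=\lfloor\kappa/256\rfloor,\qquad k=\max\{d,\lfloor\ln(1/\delta)\rfloor\},\qquad N=8kK^2,\qquad q=\frac{32\eps}{kK}.
\]
Then $D/3\le k\le D$, $\,32d\le N\le(\kappa^2-1)D\le s$, and $Nq=256\eps K\le1$. Let $P_0$ give mass $q$ to each point of $[N]$ and the remaining mass to $0$. We show that every $m\le1/(16q)=kK/(512\eps)$ is too small.

Let $U$ be the set of points of $[N]$ missing from the sample. Under $P_0$, each point of $[N]$ is seen with probability at most $1/16$. So $|U|\ge N/2$ with probability at least $7/8$. Also, the algorithm fails under $P_0$ whenever $|A\cap[N]|\ge N/16$, since its excess is then at least $\frac N{32}\cdot\frac q{2K}=4\eps$.

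{\em Case $k=d$.} Let $W$ be a uniformly random $d$-subset of $[N]$. With probability at least $3/4$, both $|U|\ge N/2$ and $|W\cap U|\ge d/2$. Fix such a sample. It determines $A$, $U$ and $|W\cap U|$, and $W\cap U$ is a uniformly random subset of $U$ of this size.

Suppose that $|A\cap[N]|<N/16$. The expected fraction of $W\cap U$ that lies in $A$ is then at most $1/8$. So with probability at least $3/4$ we have $|W\setminus A|\ge d/4$, and the excess is at least $dqK/16=2\eps$. Hence, for some $W$, the algorithm fails with probability at least $9/16$.

{\em Case $k>d$.} Suppose the algorithm succeeds with probability $1-\delta$ for $W=\emptyset$ and $P_0$. Then $\ex|U\setminus A|\ge\frac34\cdot\frac7{16}N>N/4$. So some $i$ has $\Pr[i\in U\setminus A]\ge1/4$.

Now let $W=\{i\}$. Let the feature be $i$ with probability $p=8\eps/K$, and otherwise be drawn from $P_0$. A sample that avoids $i$ has the same labels as before, and its probability is multiplied by $(1-p)^m\ge e^{-2pm}\ge e^{-k/32}\ge\delta^{1/32}$. So $i\notin A$ with probability at least $\delta^{1/32}/4>\delta$. In that event the excess is at least $pK/4=2\eps$.
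\end{proof}

For the leading constant, almost $d$ short inputs must reveal nothing about where the next one lies or what it costs. We arrange this by making the short inputs shares of a secret, which is the table of their costs.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
Take $\gamma,p,\nu,Z$ from Lemma~\ref{lem:prior}, and an input sequence with costs $Z\cup\{M\}$. It suffices to show that every $m$ with $mp\le d-3-2\sqrt d$ is too small.

Let $n$ be large, and let $q>\max\{n,|Z|^n\}$ be prime. Fix a map $u\mapsto\zeta_u$ from $\mathbb F_q$ onto the set of tables $[n]\to Z$. Let $\cX=[n]\times\mathbb F_q$. For each polynomial $P$ over $\mathbb F_q$ of degree less than $d$, define
\[
f_P(a,b)=\begin{cases}\ln\zeta_{P(0)}(a)&\text{if } b=P(a),\\ H&\text{otherwise.}\end{cases}
\]
This class has pseudo-dimension at most $d$. Indeed, suppose that $d+1$ points are shattered. Their thresholds are below $H$. Some $f_P$ is at most the threshold at every point, so the points lie on the graph of $P$ and have distinct first coordinates. Any $f_Q$ that is at most the threshold at the first $d$ points then has $Q=P$. So one pattern is missing, a contradiction.

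Choose $P$ at random, with $\zeta_{P(0)}\sim\nu^n$ and with the other $d-1$ coefficients independent and uniform. The values of $P$ at any $d-1$ distinct points of $[n]$ are then uniform, mutually independent, and independent of the table. Each example is {\em flagged} independently with probability $p$, and the flag is hidden from the algorithm. We compare two experiments.
\begin{itemize}
\item {\em Real:} $a$ is uniform. If the example is flagged then $b=P(a)$, and otherwise $b$ is uniform. The label is $f_P(a,b)$.
\item {\em Ideal:} $(a,b)$ is uniform. Independently of it, the cost is drawn from $\nu$ if the example is flagged, and is $M$ otherwise.
\end{itemize}
Draw a training sample $S$ and two more examples $\xi,\xi'$. Let $\mathcal E$ be the event that at most $d-3$ training examples are flagged. Chebyshev's inequality gives $\Pr[\mathcal E]\ge3/4$. Given $\mathcal E$, at most $d-1$ examples are flagged in total. So the two experiments can be coupled to agree unless two values of $a$ coincide or an unflagged example falls on the graph of $P$. Their conditional total variation distance is therefore at most $(m+2)^2/n+(m+2)/q$.

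Let $h(S,\xi)$ be the ratio of the trained algorithm on $\xi$, extending the algorithm arbitrarily to inconsistent samples. It is at most $(|Z|+1)M$. Let $h_0(S)$ be its mean over an ideal $\xi$. By Lemma~\ref{lem:prior}, $h_0(S)\ge1+\gamma$. In the real experiment, $\xi$ and $\xi'$ are independent given $P$ and $S$, so
\[
\ex\big[(\comp-h_0(S))^2\mid\mathcal E\big]=\ex\big[(h(S,\xi)-h_0(S))(h(S,\xi')-h_0(S))\mid\mathcal E\big].
\]
The right side is zero in the ideal experiment. Hence it tends to zero in the real one as $n\to\infty$. Since $\gamma>\eps$, we get $\Pr[\comp>1+\eps]>1/2$ for large $n$. The same then holds for some fixed $P$.
\end{proof}

\subsection{Extension to the Agnostic Model}

Now $\dist$ is arbitrary, and $\cF$ has pseudo-dimension at most $d$. Let $\err_\eta(f)=\ex\,\ell_\eta(y,f(x))$. We use two benchmarks. The first is that of~\cite{AGKP}, written as an infimum so that it always exists.

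\begin{definition}
Let $\Delta_\cF=\inf\{\eta\in(0,2]:\inf_{f\in\cF}\err_\eta(f)\le\eta\}$ and
$\rho_\cF=\inf_{f\in\cF}\inf_B\ex\,c(B,e^{y-f(x)})$, where $B$ ranges over all strategies.
\end{definition}

The pair $(f,B)$ stands for the algorithm that bids $e^{f(x)}b$ for $b\in B$. Since $\ell_\eta$ is non-increasing in $\eta$, we have $\inf_f\err_\eta(f)\le\eta$ for all $\eta\in(\Delta_\cF,2]$. So Lemma~\ref{lem:pd} and \dbl give $\rho_\cF\le\min\{4,1+4\Delta_\cF\}$.

Suppose $y-f^*(x)$ is independent of $x$ for some $f^*\in\cF$. Dividing the costs paid by any algorithm at $x$ by $e^{f^*(x)}$ shows that its expected ratio at $x$ is at least $\inf_B\ex\,c(B,e^{y-f^*(x)})\ge\rho_\cF$. So no algorithm beats $\rho_\cF$ in this case.

\begin{theorem}\label{thm:median}
With $O(\min\{M,1/\eps\}\cdot(d+\ln(1/\delta))/\eps)$ samples, Algorithm~\ref{alg:median} has $\comp\le1+O(\Delta_\cF+\eps)$ with probability at least $1-\delta$.
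\end{theorem}

This sample bound is optimal by Theorem~\ref{thm:main}, since $\Delta_\cF=0$ in the standard model.

\begin{theorem}\label{thm:oracle}
Let $L=\ln(1/\eps)$. There is an algorithm that has $\comp\le\rho_\cF+\eps$ with probability at least $1-\delta$ and uses
\[
O\left(\frac{L}{\eps^2}\Big(d\ln\frac H\eps+HL^2+\ln\frac1\delta\Big)\right)
\]
samples. In the worst case, this guarantee requires $\Omega((d+H/L+\ln(1/\delta))/\eps^2)$ samples.
\end{theorem}

\paragraph{A constant-factor guarantee.}
Algorithm~\ref{alg:median} uses the $\eta$-SEM routine of~\cite{AGKP}. This routine returns a member of $\cF$ whose average loss $\ell_\eta$ on a sample is within $\eta$ of the infimum.

\begin{algorithm}[ht]
\caption{A \ltos algorithm for the agnostic model}\label{alg:median}
\textbf{Training:} Split the sample into three parts of size $n$.\\
\hspace*{10pt}\textbf{for} $\eta=\eps,2\eps,4\eps,\dots$, as long as $\eta\le1$\\
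\hspace*{20pt}Obtain $f_1,f_2,f_3$ by running $\eta$-SEM on the three parts.\\
\hspace*{20pt}\textbf{if} each $f_i$ has average loss at most $5\eta$ on its own part, accept and stop.\\
\textbf{Testing:} Run \pdbl with the accepted $\eta$ and $\hat y=\mathrm{med}(f_1(x),f_2(x),f_3(x))$.\\
\hspace*{10pt}If no round was accepted, run \dbl.
\end{algorithm}

We need a consequence of the relative deviation inequality \cite[Theorem~4.2]{Vap}; see also~\cite{CGM}. Let $\mu_n$ be the empirical measure of $n$ draws from $\mu$. Suppose a family of sets has, in expectation, $G$ traces on $2n$ draws. Then with probability at least $1-4e^{-t}$, every set $E$ in the family satisfies
\begin{equation}\label{eq:vc}
\mu(E)\le2\mu_n(E)+4(\ln G+t)/n .
\end{equation}

\begin{lemma}\label{lem:median}
Fix $\eta\le1$ and an integer $q\ge1$. Let $\Lambda=\min\{M,5/\eta\}$, and suppose that $n\ge\Lambda(d+q)/\eta$. With probability at least $1-3e^{-q}$, either some $f_i$ has average loss above $5\eta$ on its part, or $\err_\eta(\mathrm{med}(f_1,f_2,f_3))=O(\eta)$.
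\end{lemma}
\begin{proof}
For the analysis only, attach an independent uniform $\tau\in[0,\Lambda]$ to each example. Let $\mu$ be the law of $\omega=(x,y,\tau)$, and let $E_f=\{\omega:\ell_\eta(y,f(x))>\tau\}$. Since $\ell_\eta\le\Lambda$, we have $\err_\eta(f)=\Lambda\mu(E_f)$.

For fixed $y$ and $\tau$, the predictions of loss at most $\tau$ form an interval. So membership in $E_f$ is decided by two comparisons, and $\{E_f:f\in\cF\}$ has VC dimension at most $v=10d$. For the same reason, every point of $E_{\mathrm{med}(f_1,f_2,f_3)}$ lies in two of the sets $E_{f_i}$.

Let $E=E_{f_1}$ if $f_1$ has average loss at most $5\eta$, and let $E=\emptyset$ otherwise. Let $E'$ be an independent copy of $E$, and put $u=\eta/\Lambda\ge(d+q)/n$. By Markov's inequality and a union bound over the three pairs, it suffices to prove
\begin{equation}\label{eq:moment}
\ex\,\mu(E\cap E')^q\le(O(u))^q .
\end{equation}

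{\em Step 1: intersection with a fixed set $A$.} Given the pairs $(x,y)$ of the first part, $n\mu_n(E)$ is a sum of independent indicators, and its mean is at most $5un$. So it is at most $10un+t$ with probability at least $1-e^{-t}$. By Sauer's lemma, the family $\{E_f\cap A\}$ has
\[
G\le\sum_{i\le v}\binom{2n}{i}\mu(A)^i\le e^v\big(1+2n\mu(A)/v\big)^v .
\]
By~\eqref{eq:vc}, there is a constant $C\ge1$ such that, with probability at least $1-5e^{-t}$,
\begin{equation}\label{eq:local}
\mu(E\cap A)\le C\left(u+\frac{d\ln(1+n\mu(A)/d)+t}{n}\right).
\end{equation}

{\em Step 2: level sets.} Let $1\le j\le J$, let $\mathcal E$ be an event of probability at least $e^{-J}$, and let
$A=\{\omega:\Pr[\omega\in E\mid\mathcal E]>e^{-j}\}$. Then $\ex[\mu(E\cap A)\mid\mathcal E]\ge e^{-j}\mu(A)$. So $\mu(E\cap A)\ge e^{-j}\mu(A)/2$ with unconditional probability at least $e^{-2J}/2$.

For $t=2J+3$ this probability exceeds $5e^{-t}$. Hence $e^{-j}\mu(A)/2$ is at most the right side of~\eqref{eq:local}. We apply $\ln(1+r)\le\ln a+r/a$ with $a=4Ce^j$ and rearrange. This gives, for a constant $C'$,
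\begin{equation}\label{eq:level}
\mu(A)=O\big(e^j(u+(dj+J)/n)\big)\le C'e^ju\,(j+J/q).
\end{equation}

{\em Step 3: the moment.} The left side of~\eqref{eq:moment} equals $\int\Pr[\omega_1,\dots,\omega_q\in E]^2\,d\mu^q$. Classify the tuples with a positive integrand by the integers $j_1,\dots,j_q\ge1$ for which
\[
\Pr[\omega_i\in E\mid\omega_1,\dots,\omega_{i-1}\in E]\in(e^{-j_i},e^{1-j_i}].
\]
Let $J=\sum_i j_i$. On one class, the integrand is at most $e^{2q-2J}$, and each conditioning event has probability at least $e^{-J}$. We apply~\eqref{eq:level} to one coordinate at a time, starting from the last. The class has measure at most
\[
e^J(C'u)^q\prod_i(j_i+J/q)\le e^J(2C'u)^q(J/q)^q\le(2C'u)^qe^{3J/2}.
\]
Here we used the AM--GM inequality and $r\le e^{r/2}$. Summing over the classes bounds the moment by $\big(2e^2C'u\sum_{j\ge1}e^{-j/2}\big)^q$, which proves~\eqref{eq:moment}.
\end{proof}

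\begin{proof}[Proof of Theorem~\ref{thm:median}]
Let $n$ be a large constant times $\min\{M,1/\eps\}\,D/\eps$. For $\eta=2^j\eps$, Lemma~\ref{lem:median} then applies with $q=\lceil\ln(1/\delta)\rceil+j+3$. Its failure probabilities sum to at most $\delta/2$. Outside these failures, an accepted round gives $\comp\le1+O(\eta)$ by Lemma~\ref{lem:pd}.

If no round has $\eta>\Delta_\cF$, then $\Delta_\cF\ge1/2$, and any constant ratio suffices. Otherwise consider the first such round. It has $\eta\le\max\{\eps,2\Delta_\cF\}$, and some $f\in\cF$ has $\err_\eta(f)\le2\eta$. By the Chernoff bound, $f$ has average loss at most $4\eta$ on all three parts, except with probability $3e^{-2n\eta/(3\Lambda)}\le\delta/2$. The algorithm then accepts in this round or earlier.
\end{proof}

\paragraph{An additive guarantee.}
The ratio of a near-optimal strategy can reach order $1/\eps$. Bounding its variance by its range times its mean would lead to $1/\eps^3$ samples. We show instead that optimality forces the second moment to be logarithmic.

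Let $k=\lceil1/\eps\rceil$, $h=\lceil\log_2M\rceil$ and $\Gamma=\{2^{i/k}:i\in\mathbb Z,\ |i|\le kh\}$. A {\em grid strategy} is a subset of $\Gamma$ that contains $2^h$. An {\em octave} is an interval $(2^a,2^{a+1}]$ with $a\in\mathbb Z$. Let $J=\lceil\log_2(1/\eps)\rceil$ and $R=2^J$. Let $\mathcal B$ be the family of grid strategies that have at most $2J+2$ bids per octave and satisfy $B(w)\le Rw$ for all $w\in\Gamma$.

For $B\in\mathcal B$ and $w\in\Gamma$, the bids below $w$ sum to at most $6(J+1)w$. Also, $\Gamma$ meets $2h+1$ octaves, each in at most $k$ points. Therefore
\begin{equation}\label{eq:family}
c(B,w)\le R+6(J+1)=O(1/\eps)\qquad\text{and}\qquad\ln|\mathcal B|=O(HL^2).
\end{equation}

\begin{lemma}\label{lem:structure}
Let $w$ be a random element of $\Gamma$, and let $\rho\le4$ be the minimum of $\ex\,c(B,w)$ over grid strategies. Some $B\in\mathcal B$ has $\ex\,c(B,w)\le\rho+O(\eps)$ and $\ex\,c(B,w)^2\le C_0L$, where $C_0\ge1$ is an absolute constant.
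\end{lemma}
\begin{proof}
Let $B^*=\{b_1<b_2<\cdots\}$ be optimal. Put $b_0=0$ and $G(t)=\ex[\one[w>t]/w]$. The bid $b_i$ is placed exactly when $w>b_{i-1}$, so
\begin{equation}\label{eq:rho}
\rho=\sum_ib_i\,G(b_{i-1}).
\end{equation}

{\em Large overshoots are rare.} Define the overshoot $\lambda=B^*(w)/w$. Let $r\ge2$ be a power of two. If $\Pr[b_{i-1}<w\le b_i/r]>0$, then $b_i/r$ is a grid point above $b_{i-1}$. Inserting it cannot decrease~\eqref{eq:rho}, so
\[
\ex\big[\lambda\,\one[b_{i-1}<w\le b_i/r]\big]=b_i\big(G(b_{i-1})-G(b_i/r)\big)\le\frac{b_i}{r}\,G(b_{i-1}).
\]
Summing over $i$ gives $\ex[\lambda\one[\lambda\ge r]]\le\rho/r$. This also holds for $r=1$. Hence
\begin{equation}\label{eq:overshoot}
\ex\min\{\lambda,R\}^2\le2\sum_{j=0}^J2^j\,\ex\big[\lambda\one[\lambda\ge2^j]\big]\le2(J+1)\rho .
\end{equation}

{\em Thinning.} Suppose $b_i,b_{i+1},b_{i+2}$ lie in one octave. Deleting the first two cannot decrease~\eqref{eq:rho}, so
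\[
2b_iG(b_{i-1})\ge b_{i+2}G(b_{i-1})\ge b_iG(b_{i-1})+b_{i+1}G(b_i)+b_{i+2}G(b_{i+1}).
\]
Since $G$ is non-increasing, it follows that $G(b_{i+1})\le G(b_{i-1})/2$.

In each octave with more than $2J+1$ bids $b_i,\dots,b_l$, keep only the first $2J$ and the last. The only term of~\eqref{eq:rho} that can grow is that of $b_l$. It becomes $b_lG(b_{i+2J-1})\le2^{1-J}b_iG(b_{i-1})$. So the mean ratio grows by at most $2\eps\rho$ in total. If the last bid placed for $w$ changes, then $w$ and its new last bid lie in the same octave. So the overshoot is now at most $\max\{\lambda,2\}$.

{\em Padding.} Below each remaining bid $b$, add those of $b/R,b/R^2,\dots$ that lie in $\Gamma$ and exceed the previous remaining bid. Call the result $B$. The bids added below $b$ sum to at most $b/(R-1)$. So the ratio at every $w$ grows by a factor of at most $R/(R-1)=1+O(\eps)$. Each added bid is the last in its octave, and now $B(w)\le Rw$ on $\Gamma$. Thus $B\in\mathcal B$, and its mean is as claimed.

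Finally, write $c(B,w)=\lambda'+\sigma$ with $\lambda'=B(w)/w$. Then $\lambda'\le2\min\{\lambda,R\}$ and $\sigma\le6(J+1)$. By~\eqref{eq:overshoot},
\[
\ex\,c(B,w)^2\le8\,\ex\min\{\lambda,R\}^2+12(J+1)\,\ex\,c(B,w)=O(L).\qedhere
\]
\end{proof}

We use the following form of~\cite[Theorem~6]{MP}. Suppose a class of functions with values in $[0,b]$ has at most $N$ restrictions to any $2m$ points, where $m\ge16$. Write $\hat\ex$ for the average over $m$ independent examples. With probability at least $1-\delta/2$, every $\psi$ in the class satisfies
\begin{equation}\label{eq:mp}
\ex\psi\le\hat\ex\psi+O\left(\sqrt{\frac{\hat\ex[\psi^2]\ln(N/\delta)}{m}}+\frac{b\ln(N/\delta)}{m}\right).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
{\em Upper bound.} By rescaling $\eps$, it suffices to obtain $\rho_\cF+O(\eps)$. Let $w_f$ be $e^{y-f(x)}$ rounded up to $\Gamma$, and let $\psi_{f,B}=c(B,w_f)$. A grid strategy satisfies $c(B,e^{y-f(x)})\le2^{1/k}\psi_{f,B}$. Conversely, take any strategy $B$. Drop its bids below $2^{-h}$, cap the others at $2^h$, round them up to $\Gamma$, and add the bid $2^h$. The result $B'$ satisfies $\psi_{f,B'}\le2^{1/k}c(B,e^{y-f(x)})$.

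So Lemma~\ref{lem:structure} gives a pair in $\cF\times\mathcal B$ whose function $\psi^*$ has $\ex\psi^*\le\rho_\cF+O(\eps)$ and $\ex(\psi^*)^2\le C_0L$. The algorithm is:
\begin{center}
minimize $\hat\ex\,\psi_{f,B}$ over $(f,B)\in\cF\times\mathcal B$, subject to $\hat\ex\,\psi_{f,B}^2\le2C_0L$.
\end{center}
It runs the resulting pair, or \dbl if no pair is feasible.

Let $Q=d\ln(H/\eps)+HL^2+\ln(1/\delta)$, and let $m$ be a large constant times $LQ/\eps^2$. By~\eqref{eq:family}, $\psi^*=O(1/\eps)$. The Chernoff bound for $(\psi^*)^2$ shows that $\psi^*$ is feasible, except with probability $e^{-\Omega(mL\eps^2)}$. Bernstein's inequality gives $\hat\ex\psi^*\le\ex\psi^*+\eps$, except with probability $e^{-\Omega(m\eps^2/L)}$. These two probabilities sum to at most $\delta/2$.

On $2m$ examples, the values of $w_f$ are determined by $2m|\Gamma|$ comparisons. So the class $\{\psi_{f,B}\}$ has at most $N=|\mathcal B|\,(2em|\Gamma|/d)^d$ restrictions. Since $|\Gamma|=O(H/\eps)$ and $d\ln(Q/d)\le Q$, we have $\ln(N/\delta)=O(Q)$. By~\eqref{eq:mp}, the selected pair satisfies
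\[
\ex\psi_{f,B}\le\hat\ex\psi^*+O\left(\sqrt{LQ/m}+Q/(\eps m)\right)\le\rho_\cF+O(\eps).
\]

{\em Lower bound.} Learning a binary classifier on $n$ points to within $\eps$ of the least possible error needs $\Omega((n+\ln(1/\delta))/\eps^2)$ examples $(j,\sigma)\in[n]\times\{0,1\}$ \cite[Theorem~5.2]{AB}. This also holds for randomized classifiers, since choosing the more likely label at most doubles the excess error. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi=1+1/\varphi$. We give two reductions.

First let $n=d$, $\cX=[n]$ and $\cF=\{0,\ln\varphi\}^{\cX}$. Encode $(j,\sigma)$ as feature $j$ with cost $\varphi^\sigma$. Read a strategy as predicting $0$ exactly when it bids $1$. Its excess is its classification error divided by $\varphi$. The pairs $(f,\{1,\varphi\})$ realize every classifier. So ratio $\rho_\cF+\eps$ gives excess error at most $\varphi\eps$, and requires $\Omega((d+\ln(1/\delta))/\eps^2)$ samples.

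Second, take a single feature and $\cF=\{0\}$. Let $a=1+3/\eps$ and $n=\lfloor H/\ln a\rfloor$; we may assume $n\ge1$. Encode $(j,\sigma)$ as the cost $a^{j-1}\varphi^\sigma$. Read a strategy as predicting $0$ at $j$ exactly when it bids $a^{j-1}$. Its excess is at least its error divided by $\varphi$.

Conversely, given a classifier, bid every $a^{j-1}\varphi$, and also bid $a^{j-1}$ wherever the classifier predicts $0$. On a cost of index $j$, the bids of smaller index add at most $(1+\varphi)/(a-1)\le\eps$ to the ratio. So $\rho_\cF$ is at most $1+\eps$ plus the least error divided by $\varphi$. Ratio $\rho_\cF+\eps$ therefore gives excess error at most $2\varphi\eps$, and requires $\Omega(H/(L\eps^2))$ samples.
\end{proof}

\subsection{Robustness of the Algorithms}

The guarantees above concern inputs drawn from $\dist$. Our algorithms also keep the worst-case guarantee of~\cite{AGKP}.

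\begin{theorem}
The algorithms of Theorems~\ref{thm:main}, \ref{thm:sharp}, \ref{thm:median} and~\ref{thm:oracle} are $O(1/\eps)$-competitive for every training sample and every test input.
\end{theorem}
\begin{proof}
Algorithm~\ref{alg:std} has ratio at most $2R'\le4/\eps$ by Lemma~\ref{lem:guard}. Algorithm~\ref{alg:median} has ratio at most $8/\eps$ by Lemma~\ref{lem:pd}. For the last algorithm, use~\eqref{eq:family}.
\end{proof}

\section{Conclusion, Limitations, and Future Work}

We determined the sample complexity of \ltos in the standard model up to constant factors in all parameters, and found its leading constant for large $d$ and small $\eps$. In the agnostic model, we gave an optimal bound for the benchmark of~\cite{AGKP} and a nearly optimal one for a stronger benchmark.

Our lower bounds are for the worst class with given parameters, and individual classes can be easier. Algorithm~\ref{alg:std} and the algorithm of Theorem~\ref{thm:oracle} are not computationally efficient in general. Algorithm~\ref{alg:median} needs only $O(\log(1/\eps))$ calls to an error minimizer. It remains open to find the leading constant for fixed $d$, and to close the logarithmic gap in Theorem~\ref{thm:oracle}.

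\end{document}
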